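# Sharp Suboptimality Bounds for Data-Driven Linear-Quadratic Control With Fewer Samples Than States

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine how close to optimal a controller can be when it is learned from too few samples to identify the system. We consider linear systems with $n$ states, $m$ inputs, a quadratic utility $U$, and noise-free samples chosen by the learner. The only prior knowledge is a constant $\lambda\ge1$ such that the optimal cost from the next state is at most $\lambda U(x,u)$. First, we show that no deterministic learner with fewer than $n$ samples can guarantee, for all systems and initial states, a cost ratio below the Kantorovich constant $(2+\lambda)^2/(4+4\lambda)$. Then, we give a convex algorithm that attains this constant up to a factor $1+\varepsilon$ from $O(m\lambda\ln(2\lambda/\varepsilon))$ samples, independently of $n$. For large $n$, small $\varepsilon$, deterministic learners, and policies differentiable at the origin, this sample size has the optimal order. For fixed $m$ and $\varepsilon$, its leading term $m\lambda\ln\lambda$ as $\lambda\to\infty$ is exact. Finally, two examples illustrate the bounds.**

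## I. Introduction

Adaptive dynamic programming (ADP) computes approximately optimal controllers by iterating on the Bellman equation. Al-Tamimi et al. [1] established convergence of value iteration for undiscounted discrete-time problems. Lincoln and Rantzer [2] obtained explicit rates by assuming that the optimal cost from the next state is at most $\lambda$ times the current utility. Heydari [3] gave stability conditions in the presence of approximation errors. Li et al. [4] used the assumption of [2] to analyze a Q-function iteration that runs on recorded transitions and identifies no model. Their error bounds vanish with the approximation error. They require sufficiently rich data, but do not quantify this requirement.

For linear systems, data requirements have been studied in detail. Van Waarde et al. [5] showed that, apart from a degenerate case, data that determine the exactly optimal gain also determine the system. They also showed that stabilization without prior knowledge needs $n$ samples. Werner and Peherstorfer [6] replaced $n$ by the intrinsic dimension of the dynamics, and Shakouri et al. [7] found shortest stabilizing experiments whose length is governed by the reachable dimension. Hu et al. [8] stabilized systems with few unstable modes from a sublinear number of samples under spectral assumptions. Suboptimality bounds for noisy data are given in [9]–[11]. Langbort and Delvenne [12] studied worst-case cost ratios when each subcontroller is designed from a prescribed part of the model.

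These results leave open how well one can control a system that the data cannot identify. In this paper, we answer this question for linear-quadratic problems under the assumption of [4]. Put $\theta=\lambda^2/(4+4\lambda)$. The table gives the best worst-case ratio of achieved to optimal cost. It refers to deterministic learners with $N$ noise-free samples and policies differentiable at the origin. Here $0<\varepsilon\le1$, and $C$ is an absolute constant.

| Number of samples | Best cost ratio |
|---|---|
| $N\le\min\{n-m,\ m\lambda\ln(\lambda/4)\}$ | $\infty$ |
| $Cm\lambda\ln(2\lambda/\varepsilon)\le N\le n-1$ | between $1+\theta$ and $1+(1+\varepsilon)\theta$ |
| $N\ge n+m$ | $1$ |

The last row is ordinary identification. The middle row is our main result and, to our knowledge, is new. A number of samples independent of $n$ brings the guarantee close to $1+\theta$, and further samples cannot bring it below $1+\theta$ until there are almost enough to identify the system. Randomization does not lower this limit when $N/n\to0$. Since linear systems belong to the class treated in [4], the lower bounds also limit any improvement of that algorithm.

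Several of our tools have earlier sources. Designing from truncated impulse responses is classical for stable plants; see Tu et al. [13]. Optimizing over truncated closed-loop responses is used in [9]. Our parametrization of trajectories is the normalized coprime factorization of gap-metric theory [14]. The second lower bound uses a resisting oracle [15], a method applied to control by Chen and Hazan [16]. The proof of Lemma 1 starts from the matrix inequality behind the Kantorovich inequality [17].

Section II states the problem. Section III proves the lower bounds, derives the algorithm, and establishes its error bound. Section IV gives two examples, and Section V concludes the paper.

## II. Problem Statement

Consider the unknown stabilizable system

$$x_{k+1}=Ax_k+Bu_k=Fz_k,\qquad z_k=(x_k,u_k)\in\mathbb R^n\times\mathbb R^m, \tag{1}$$

with the cost function

$$J(x_0,\mu)=\sum_{k=0}^\infty U(x_k,\mu(x_k)),\qquad U(x,u)=|x|^2+|u|^2. \tag{2}$$

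Any known positive definite quadratic utility takes this form after completing the square and changing variables. The optimal value function is $V^*(x)=x^{\mathsf T}Px$. The optimal state-action value function is $Q^*(z)=|z|^2+V^*(Fz)=z^{\mathsf T}Hz$.

*Assumption 1:* For a known $\lambda\ge1$, we have $V^*(Fz)\le\lambda|z|^2$ for all $z$.

This is Assumption 1 of [4] for the system (1). Let $\mathcal F_\lambda$ be the set of systems satisfying it, and define

$$\Lambda=1+\lambda,\qquad \rho=\frac\lambda\Lambda,\qquad \theta=\frac{\lambda^2}{4\Lambda},\qquad \gamma=\frac{\lambda(2+\lambda)}{4\Lambda}. \tag{3}$$

Thus $1+\theta=(1+\Lambda)^2/(4\Lambda)$ is the Kantorovich constant of the interval $[1,\Lambda]$.

A *learner with $N$ samples* selects pairs $z_l=(x_l,u_l)$, $l=1,\dots,N$, observes $Fz_l$, and returns a policy $\mu$. Each pair may depend on earlier observations, so data from one or several trajectories are included. The *loss* is

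$$\ell(\mu,F)=\sup_{x\ne0}\frac{J(x,\mu)}{V^*(x)}-1. \tag{4}$$

Let $\mathcal E(N)$ be the infimum of $\sup_{F\in\mathcal F_\lambda}\ell$ over deterministic learners with $N$ samples whose policies are differentiable at the origin.

We next record some consequences of Assumption 1. Let $K^*$ be the optimal gain, $R=I+B^{\mathsf T}PB$, and $L=R^{1/2}[-K^*,\ I]=R^{-1/2}[0,\ I]H$. Then $Q^*(z)=V^*(x)+|Lz|^2$. Together with $|z|^2\le Q^*(z)\le\Lambda|z|^2$, this gives

$$I\preceq P\preceq\Lambda I,\quad I\preceq H\preceq\Lambda I,\quad \|R^{1/2}K^*\|\le\sqrt\lambda,\quad V^*(Fz)\le\rho Q^*(z). \tag{5}$$

Along any trajectory, put $v_k=Lz_k$. Telescoping yields

$$\sum_{k<j}|z_k|^2+V^*(x_j)=V^*(x_0)+\sum_{k<j}|v_k|^2. \tag{6}$$

These relations also hold for complex vectors, with the quadratic forms read as Hermitian forms.

We identify a sequence $(a_k)$ with the series $\sum_k a_kw^k$. We write $\|\cdot\|_2$ for the $\ell^2$ norm and $\|\cdot\|_\infty$ for the largest spectral norm on $|w|=1$. Set $A_*=A+BK^*$, $B_*=BR^{-1/2}$, and

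$$\Psi=w(I-wA_*)^{-1}B_*,\quad \Theta=\begin{bmatrix}\Psi\\K^*\Psi+R^{-1/2}\end{bmatrix},\quad \Gamma=\begin{bmatrix}I\\K^*\end{bmatrix}(I-wA_*)^{-1}.$$

Every trajectory satisfies $x=x^*+\Psi v$, where $x^*$ is the optimal state sequence from $x_0$. If $x_0=0$, then $z=\Theta v$. By (6), multiplication by $\Theta$ is an isometry on $\ell^2$, so $\|\Psi\|_\infty\le1$. Moreover,

$$V^*(A_*x)\le\rho V^*(x),\qquad \|\Gamma\|_\infty\le2\Lambda. \tag{7}$$

The first inequality follows from (5). For the second, let $|w|=1$ and $z=(x,u)=\Gamma(w)d$. Then $wA_*x=x-d$, and hence $|z|^2=V^*(x)-V^*(x-d)\le2\Lambda|z||d|$.

## III. Suboptimality of Data-Driven Control

This section begins with two lower bounds. We then derive an algorithm and show that it matches them.

### A. Lower Bounds

Let $t=\lambda/(2+\lambda)$. We use the identities

$$|u|^2+\tfrac\lambda2|u+h|^2=t|h|^2+(1+\tfrac\lambda2)|u+th|^2,\qquad \frac{(1+\lambda/2)t^2}{1+t}=\theta,\qquad \frac{\lambda}{2(1+t)}=\gamma. \tag{8}$$

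We also use the standard fact that a positive definite quadratic solution of the Bellman equation equals $V^*$.

*Theorem 1:* Let $n\ge2$ and $N\le n-1$. Consider any learner with $N$ samples, with no regularity imposed on its policies.

(a) If the learner is deterministic, then $\ell\ge\theta$ for some $F\in\mathcal F_\lambda$.

(b) If it is randomized, then $\mathbb E\,\ell\ge\theta\,(1-N/(n-1))$ for some $F\in\mathcal F_\lambda$.

*Proof:* For orthogonal unit vectors $b,y\in\mathbb R^n$, define

$$F_yz=\sqrt{\lambda/2}\;b\,(u^{(1)}+y^{\mathsf T}x),$$

where $u^{(1)}$ is the first input. By (8), $V^*(x)=|x|^2+t(y^{\mathsf T}x)^2$. Thus $V^*(F_yz)=\frac\lambda2(u^{(1)}+y^{\mathsf T}x)^2\le\lambda|z|^2$, and $F_y\in\mathcal F_\lambda$. For a unit vector $x$, the inequality $J(x,\mu)\ge Q^*(x,\mu(x))$ gives

$$\ell(\mu,F_y)\ge\frac{1+\lambda/2}{1+t}\big(\mu^{(1)}(x)+t\,y^{\mathsf T}x\big)^2. \tag{9}$$

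For (a), choose $b$ so that the first sampled state, if any, is a multiple of $b$. Answer each query by $\sqrt{\lambda/2}\,b\,u_l^{(1)}$. The vector $b$ and the sampled states span at most $n-1$ dimensions, so some unit $y$ is orthogonal to all of them. Both $F_y$ and $F_{-y}$ produce these data. Averaging (9) over the two systems at $x=y$ gives at least $\theta$.

For (b), fix $b$ and the learner's random seed, and draw $y$ uniformly from the unit sphere of $b^\perp$. Each sample reveals at most one linear measurement of $y$. By giving extra information if necessary, we may assume that the $N$ measurement vectors are orthonormal in $b^\perp$.

Let $y''$ be the component of $y$ orthogonal to the measurement vectors. At each stage, the unmeasured component is conditionally uniform on a sphere in the remaining subspace. A measurement in a remaining subspace of dimension $j$ therefore multiplies its expected squared length by $1-1/j$. Hence $\mathbb E|y''|^2=1-N/(n-1)$.

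Given the data and the pair $\{y'',-y''\}$, the two signs are equally likely. Apply (9) to a unit vector on this line and average over the signs. The result is at least $\theta|y''|^2$. Taking expectations proves (b). ■

The next theorem limits the speed at which the value $\theta$ can be approached.

*Theorem 2:* Let $N\le n-m$. If $\gamma\rho^{N/m}\ge1$, then $\mathcal E(N)=\infty$. Otherwise,

$$\mathcal E(N)\ge\frac{\theta}{1-\gamma\rho^{N/m}}. \tag{10}$$

*Proof:* First, we construct the data. A query in the span of earlier queries is answered by linearity. Since the claimed bound decreases with $N$, we may assume that all $N$ queries are independent.

Put $\bar z_l=(x_l,u_l/\sqrt2)$, and let $g_1,g_2,\dots$ be the Gram–Schmidt orthonormalization of these vectors. At query $l$, choose a unit vector $y_l\perp y_1,\dots,y_{l-1}$ such that $x_l\in\operatorname{span}\{y_1,\dots,y_l\}$. Return

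$$\sqrt\rho\,\sum_{i\le l}y_i\,g_i^{\mathsf T}\bar z_l. \tag{11}$$

After the last query, complete $y_1,\dots,y_N$ to an orthonormal basis of $\mathbb R^n$. In this basis, write $x=(\xi,h,\chi)\in\mathbb R^N\times\mathbb R^m\times\mathbb R^{n-N-m}$. All queries have $h=0$ and $\chi=0$. We can therefore regard $g_1,\dots,g_N$ as the first rows of an orthogonal matrix $G$ of order $N+m$, acting on $(\xi,u)$.

Let $K=[K_\xi,K_h,K_\chi]$ be the Jacobian at the origin of the returned policy $\mu$. Take a polar decomposition $K_h=OC$, with $O$ orthogonal and $C\succeq0$. With $P_0=\operatorname{diag}(\Lambda I_N,(1+t)I_m)$, define $F$ by

$$\begin{bmatrix}\xi^+\\h^+\end{bmatrix}=\sqrt\lambda\,P_0^{-1/2}G\begin{bmatrix}\xi\\(u+Oh)/\sqrt2\end{bmatrix},\qquad \chi^+=0. \tag{12}$$

This system reproduces (11), because the rows of $G$ after the $l$th are orthogonal to $\bar z_l$. The function $V(x)=\Lambda|\xi|^2+(1+t)|h|^2+|\chi|^2$ satisfies

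$$V(Fz)=\lambda|\xi|^2+\tfrac\lambda2|u+Oh|^2\le\lambda|z|^2.$$

By (8), it solves the Bellman equation. Thus $V=V^*$, $F\in\mathcal F_\lambda$, $K^*x=-tOh$, and $R=(1+\lambda/2)I$.

Next, suppose that $\ell=\ell(\mu,F)$ is finite. Then $|\mu(x)|=O(|x|)$ for $x\neq0$, so $\mu(0)=0$. As $\alpha\downarrow0$, the trajectory from $\alpha x$, divided by $\alpha$, converges at each time to the trajectory under $K$. By Fatou's lemma, $K$ has loss at most $\ell$. In particular, it is stabilizing.

On the invariant subspace $\chi=0$, let $A_K$ be the closed-loop matrix, and let $E$ be the restriction of $R^{1/2}(K-K^*)$. Then $E=\sqrt{1+\lambda/2}\,[K_\xi,\ O(C+tI)]$. From (8) and (12),

$$(\det A_K)^2=\rho^N\gamma^m\det(I+C)^2\ge\rho^N\gamma^m,\qquad EP_0^{-1}E^{\mathsf T}\succeq\theta I. \tag{13}$$

Finally, (6) gives $\sum_k(A_K^k)^{\mathsf T}E^{\mathsf T}EA_K^k\preceq\ell P_0$. Fix $\ell'>\ell$ and add a small positive multiple of $\sum_k(A_K^k)^{\mathsf T}A_K^k$. We obtain a matrix $M$ with

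$$0\prec M\preceq\ell'P_0,\qquad A_K^{\mathsf T}MA_K\preceq M-E^{\mathsf T}E.$$

It follows that $0\preceq I-EM^{-1}E^{\mathsf T}\preceq(1-\theta/\ell')I$. Taking determinants and using (13), we get

$$\rho^N\gamma^m\le(\det A_K)^2\le\det(I-EM^{-1}E^{\mathsf T})\le(1-\theta/\ell')^m.$$

This is impossible if $\gamma\rho^{N/m}\ge1$. Otherwise, letting $\ell'\downarrow\ell$ proves (10). ■

### B. Derivation of the Algorithm

The algorithm learns $K^*$ in the directions that the inputs excite appreciably, and shrinks the gain toward zero in the other directions. The following lemma shows that such shrinkage costs essentially at most $\theta$.

*Lemma 1:* Let Assumption 1 hold. Suppose that a gain $K$ satisfies

$$E:=R^{1/2}(K-K^*)=R^{1/2}K^*(S-I)+\Delta,$$

where $S$ is symmetric and $0\preceq S\preceq I$. If $\|E\Psi\|_\infty\le a<1$ and $\|\Delta\|\le b$, then

$$\sqrt{\ell(K,F)}\le\frac{\big[1+\frac2\lambda(a+b)\big]\sqrt\theta+b}{1-a}. \tag{14}$$

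*Proof:* Put $D=R^{1/2}K^*(S-I)$ and $c=2/\lambda$. First, we prove that every $z=(x,u)$ satisfies

$$Lz=-cDx\quad\Longrightarrow\quad(1+c)|Dx|^2\le\tfrac\lambda4|z|^2. \tag{15}$$

We may assume that $\beta=Dx\ne0$. Define

$$y=((I-S)x,\,0),\qquad e=(0,\,R^{-1/2}\beta/|\beta|),\qquad g=He=L^{\mathsf T}\beta/|\beta|.$$

Then $Ly=\beta$, $e\perp y$, and $g^{\mathsf T}e=1$. Since $(H-I)(\Lambda I-H)\succeq0$, we have

$$|g|^2\le\Lambda+1-\Lambda|e|^2.$$

Split $g=g_\parallel+g_\perp$ and $z=z_\parallel+z_\perp$ into components parallel and orthogonal to $y$. As $1=g_\perp^{\mathsf T}e\le|g_\perp||e|$, multiplying the last display by $|g_\perp|^2$ gives

$$|g_\parallel|^2|g_\perp|^2\le(\Lambda-|g_\perp|^2)(|g_\perp|^2-1)\le\lambda^2/4.$$

Also, $z_\parallel=\alpha y$ with $\alpha\ge1$, because $I-S\succeq(I-S)^2$. We have $g_\parallel^{\mathsf T}z_\parallel=\alpha|\beta|$ and $g_\perp^{\mathsf T}z_\perp=-(\alpha+c)|\beta|$. Therefore

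$$(1+c)|\beta|^2\le|g_\parallel||g_\perp||z_\parallel||z_\perp|\le\tfrac\lambda4|z|^2,$$

which is (15).

Next, run the auxiliary feedback $u=K^*x-cR^{-1/2}Dx$ from $x_0$, and put $\beta_k=Dx_k$. Summing (15) and using (6), we obtain

$$(1+c)\sum_{k<j}|\beta_k|^2\le\frac\lambda4\Big(V^*(x_0)+c^2\sum_{k<j}|\beta_k|^2\Big).$$

Since $1+c-\lambda c^2/4=\Lambda/\lambda$, this gives $\|\beta\|_2^2\le\theta V^*(x_0)$. The auxiliary trajectory is $x^*-c\Psi\beta$, so $Dx^*=\beta+cD\Psi\beta$. We also have $\|D\Psi\|_\infty\le a+b$ and $\|x^*\|_2^2\le V^*(x_0)$. Hence

$$\|Ex^*\|_2\le\big([1+c(a+b)]\sqrt\theta+b\big)\sqrt{V^*(x_0)}.$$

Finally, under the feedback $K$ we have $v=Ex=Ex^*+E\Psi v$. By causality, the norm of $v$ on every finite initial interval is at most $\|Ex^*\|_2/(1-a)$. Since $J(x_0,K)-V^*(x_0)\le\|v\|_2^2$ by (6), the bound (14) follows. ■

We now construct a gain to which Lemma 1 applies. Given $0<\varepsilon\le1$, put $p=\lceil\Lambda\rceil$. Let $s$ be the least positive integer such that

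$$rT\rho^s\le(\varepsilon/120)^4,\qquad\text{where } T=s+2p-1,\quad r=\min\{m,T\}. \tag{16}$$

Define

$$\delta=\rho^{s/2},\qquad \zeta=9\sqrt T\,\delta,\qquad \eta=(r\zeta^2)^{1/4},\qquad \tau=\frac{\eta^2}{r\lambda}. \tag{17}$$

Then $\eta\le\varepsilon/40$, $\zeta\le\eta^2$, $\delta\le1/2$, and $T\ge\lambda$.

The data will consist of $m$ impulse responses of length $T$. The sampled pairs span

$$\mathcal D=\operatorname{range}[B,AB,\dots,A^{T-2}B]\times\mathbb R^m.$$

For $z\in\mathcal D$, the vector $Fz$ is a known linear combination of the recorded next states. Every trajectory from the origin has $z_0,\dots,z_{T-1}\in\mathcal D$. Thus all steps below use only the data.

**Algorithm 1** Control From Short Impulse Responses

*Step 1.* For each input, start at the origin, apply a unit impulse followed by zero input, and record $T$ transitions.

*Step 2.* Compute the symmetric matrix $\hat R$ for which $u^{\mathsf T}\hat Ru$ is the minimum of $\sum_{k<T}|z_k|^2$ over trajectories with $z_0=(0,u)$.

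*Step 3.* Find matrices $Z_k=[X_k;Y_k]\in\mathbb R^{(n+m)\times m}$, $0\le k<T$, whose columns lie in $\mathcal D$, with $Z_0=[0;\hat R^{-1/2}]$. Put $Z_k=0$ for $k\ge T$, $d_0=0$, and $d_k=X_k-FZ_{k-1}$ for $k\ge1$. Require

$$d_1=\dots=d_s=0,\qquad \|d\|_\infty\le\frac{2\delta}\Lambda,\qquad \sum_kZ_k^{\mathsf T}Z_k\preceq(1+2\delta^2)I. \tag{18}$$

*Step 4.* Put $\bar Y(w)=Y(w)-Y_0$. If $m\le T$, return the real gain $\hat K$ minimizing

$$\max_{|w|=1}\big\|\hat R^{1/2}\big(\bar Y(w)-KX(w)\big)\big\|_{\rm F}^2+\tau\|\hat R^{1/2}K\|_{\rm F}^2, \tag{19}$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. If $m>T$, use the mean over the unit circle in place of the maximum.

Step 2 evaluates the iterate $Q_T$ of [4], started from $Q_0=0$, at the zero state. Step 3 finds nearly optimal responses of finite length, and Step 4 fits a policy to them with weight decay. All three are convex problems. In a basis of the observed states, they involve at most $mT$ state coordinates.

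### C. Error Bounds for the Algorithm

We first show that Step 3 produces accurate training data for the policy.

*Lemma 2:* Under Assumption 1, the constraints (18) are feasible. For every solution, the polynomial $W=LZ$ satisfies

$$Z=\Theta W+\Gamma d,\qquad \|\Gamma d\|_\infty\le4\delta,\qquad \|W-W_0\|_\infty\le\zeta. \tag{20}$$

Its constant term is $W_0=R^{1/2}\hat R^{-1/2}$, whose singular values lie in $[1,2]$.

*Proof:* Value iteration from zero satisfies $(1-\rho^i)Q^*\le Q_i\le Q^*$ [2], [4]. Indeed, the lower bound at step $i$ and (5) give

$$Q_{i+1}(z)\ge Q^*(z)-\rho^iV^*(Fz)\ge(1-\rho^{i+1})Q^*(z).$$

Thus $(1-\delta^2)R\preceq\hat R\preceq R$, and

$$I\preceq W_0^{\mathsf T}W_0\preceq(1+2\delta^2)I. \tag{21}$$

To prove feasibility, let $i$ and $j$ be independent and uniform on $\{0,\dots,p-1\}$. Put $\omega_k=\Pr(s+1+i+j>k)$, so that $\omega_k=1$ for $k\le s$ and $\omega_k=0$ for $k\ge T$. Take $Z_k=\omega_k\Theta_kW_0$. Its columns lie in $\mathcal D$, and $Z_0$ has the required value. The last constraint in (18) follows from (21) and $\sum_k\Theta_k^{\mathsf T}\Theta_k=I$.

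The defects are $d_k=(\omega_k-\omega_{k-1})A_*^{k-1}B_*W_0$. They vanish for $k\le s$, and

$$d(w)=-p^{-2}w^{s+1}\,\Pi(w)A_*^s\,\Pi(w)B_*W_0,\qquad \Pi(w)=\sum_{j<p}w^jA_*^j.$$

Let $|w|=1$. The state $\Pi(w)B_*v$ is reached from the origin in $p$ steps with $|v_k|=|v|$. Hence $V^*(\Pi(w)B_*v)\le p|v|^2$ by (6). By (7), applying $A_*^s$ multiplies this bound by $\delta^2$. Moreover,

$$|\Pi(w)x|^2\le p\sum_j|A_*^jx|^2\le pV^*(x).$$

Combining these estimates gives $\|d\|_\infty\le\delta\|W_0\|/p\le2\delta/\Lambda$.

Now take any solution of (18). It satisfies

$$X_k=A_*X_{k-1}+B_*W_{k-1}+d_k,\qquad Y_k=K^*X_k+R^{-1/2}W_k.$$

This proves the identity in (20), and (7) gives $\|\Gamma d\|_\infty\le4\delta$.

Put $\bar W=W-W_0$. For a real unit vector $a$, write $Za=\Theta W_0a+e$, where $e=\Theta\bar Wa+\Gamma da$. Since $\Theta$ is an isometry, $\Theta W_0a$ is orthogonal to $\Theta\bar Wa$. The sequence $\Gamma da$ is supported on $k>s$. On these times, $\Theta W_0a$ has squared norm $V^*(A_*^sB_*W_0a)\le4\delta^2$. Consequently,

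$$1+2\delta^2\ge\|Za\|_2^2\ge1-2(2\delta)(4\delta)+\|e\|_2^2.$$

It follows that $\|\bar Wa\|_2\le(\sqrt{18}+4)\delta\le9\delta$. Hence $\sum_{k\ge1}W_k^{\mathsf T}W_k\preceq81\delta^2I$. As $\bar W$ has degree less than $T$, the Cauchy–Schwarz inequality gives $\|\bar W\|_\infty\le\zeta$. ■

*Theorem 3:* Let $\lambda\ge1$ and $0<\varepsilon\le1$. For every $n$, $m$, and $F\in\mathcal F_\lambda$, Algorithm 1 uses $mT$ samples and returns a stabilizing gain with

$$\ell(\hat K,F)\le(1+\varepsilon)\,\theta. \tag{22}$$

Moreover,

$$T\le\Lambda(\kappa+3\ln\kappa+3),\qquad \kappa=\ln\!\big(\Lambda\min\{m,\Lambda\}(120/\varepsilon)^4\big). \tag{23}$$

*Proof:* First, we show that $\hat K$ has the form required by Lemma 1. There is a probability measure $\sigma$ on the unit circle such that

$$\operatorname{Re}\int(\bar Y-\hat KX)X^{\mathsf H}\,d\sigma=\tau\hat K, \tag{24}$$

where $\mathsf H$ denotes the conjugate transpose. For $m>T$, this is the normal equation with uniform $\sigma$. For $m\le T$, it is the optimality condition for (19), since the subdifferential of the maximum is the convex hull of the active gradients. In both cases, a common left factor $\hat R$ has been cancelled.

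Set $\Sigma=\operatorname{Re}\int XX^{\mathsf H}d\sigma$ and $S=\Sigma(\Sigma+\tau I)^{-1}$. Then $S$ is symmetric and $0\preceq S\preceq I$. Substituting $\bar Y=K^*X+R^{-1/2}\bar W$ into (24) gives

$$E:=R^{1/2}(\hat K-K^*)=R^{1/2}K^*(S-I)+\Delta,$$

where

$$\Delta=\Big(\operatorname{Re}\int\bar WX^{\mathsf H}d\sigma\Big)(\Sigma+\tau I)^{-1}.$$

By (20) and the Cauchy–Schwarz inequality,

$$\|\Delta\|\le\zeta\,\|\Sigma^{1/2}(\Sigma+\tau I)^{-1}\|\le\frac\zeta{2\sqrt\tau}=\frac{\eta\sqrt\lambda}2. \tag{25}$$

In particular, $\|E\|\le(1+\eta/2)\sqrt\lambda\le2\sqrt\lambda$.

Next, we bound the residual $M=R^{1/2}(\bar Y-\hat KX)=\bar W-EX$. If $m\le T$, the objective (19) at $K^*$ is at most $m(\zeta^2+\lambda\tau)$, by (5), (20), and $\hat R\preceq R$. Therefore

$$\|M\|_\infty^2\le\|W_0\|^2\,m(\zeta^2+\lambda\tau).$$

If $m>T$, fix a real unit vector $a$. By (24), the row $a^{\mathsf T}R^{1/2}\hat K$ minimizes

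$$\int|a^{\mathsf T}R^{1/2}\bar Y-gX|^2d\sigma+\tau|g|^2$$

over real rows $g$. Comparing with $g=a^{\mathsf T}R^{1/2}K^*$ and using Parseval's identity gives $\sum_kM_kM_k^{\mathsf T}\preceq(\zeta^2+\lambda\tau)I$. Hence $\|M\|_\infty^2\le T(\zeta^2+\lambda\tau)$. In both cases,

$$\|M\|_\infty\le2\sqrt{r(\zeta^2+\lambda\tau)}=2\eta\sqrt{1+\eta^2}.$$

By Lemma 2, $\|X-\Psi W\|_\infty\le4\delta$, and $\|W(w)^{-1}\|\le1/(1-\zeta)$ on the unit circle. Since $8\sqrt\lambda\,\delta\le\zeta\le\eta^2$ and $\eta\le1/40$, we obtain

$$\|E\Psi\|_\infty\le\frac{\zeta+2\eta\sqrt{1+\eta^2}+8\sqrt\lambda\,\delta}{1-\zeta}\le3\eta. \tag{26}$$

Now apply Lemma 1 with (25) and (26). Using $\lambda\ge1$ and $\theta\ge\lambda/8$, we get

$$\ell(\hat K,F)\le\theta\Big(\frac{1+9\eta}{1-3\eta}\Big)^2\le\theta(1+40\eta)\le(1+\varepsilon)\theta.$$

Finite cost from every initial state implies that $\hat K$ is stabilizing.

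Finally, put $\kappa'=\kappa+3\ln\kappa$ and consider $s=\lceil\Lambda\kappa'\rceil$. Since $\kappa\ge19$, we have $T\le\Lambda(\kappa'+3)\le2\Lambda\kappa$ and $r\le2\kappa\min\{m,\Lambda\}$. Also, $\rho^s\le e^{-\kappa}\kappa^{-3}$. Thus this $s$ satisfies (16), which proves (23). ■

*Corollary 1:* Let $\lambda\ge1$, $0<\varepsilon\le1/8$, and $n\ge m+m\lambda\ln(\lambda/\varepsilon)$. Let $N_\varepsilon$ be the least $N$ with $\mathcal E(N)\le(1+\varepsilon)\theta$. Then

$$m\lambda\ln\frac{\lambda}{4\varepsilon}\le N_\varepsilon\le m\Lambda(\kappa+3\ln\kappa+3). \tag{27}$$

In particular, $N_\varepsilon$ is within absolute constant factors of $m\lambda\ln(\lambda/\varepsilon)$. For fixed $m$ and $\varepsilon$, we have $N_\varepsilon=(1+o(1))\,m\lambda\ln\lambda$ as $\lambda\to\infty$.

*Proof:* The upper bound is Theorem 3. If $N_\varepsilon>n-m$, the lower bound follows from the hypothesis on $n$. Otherwise, Theorem 2 gives $\gamma\rho^{N_\varepsilon/m}\le\varepsilon$. We conclude by using $\gamma\ge\lambda/4$ and $\rho\ge e^{-1/\lambda}$. ■

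*Remark 1:* The last two inequalities and Theorem 2 give the first row of the table in Section I. Theorems 1(a) and 3 give the second. For fixed $m$ and $\lambda$, Theorems 1(b) and 3 show that the minimax expected loss of randomized learners also tends to $\theta$ when $N\to\infty$ and $N/n\to0$.

*Remark 2:* The loss $\theta$ concerns the worst initial state. By the proof of Lemma 1, the excess cost of $\hat K$ is at most $(1-3\eta)^{-2}\sum_k|EA_*^kx_0|^2$. The matrix $E$ has $m$ rows, and $\|A_*^k\|^2\le\Lambda\rho^k$. Hence the mean relative excess cost, for $x_0$ uniform on the unit sphere, is at most $2m\Lambda^3/n$. In high dimension, the same controller is therefore nearly optimal from most initial directions.

## IV. Example Study

The following two examples are computed in closed form.

*Example 1: (Zero Bellman Error on the Data)* Let $\lambda=8$, so that $\theta=16/9$. Consider the two systems

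$$x_{k+1}=\begin{bmatrix}0&\pm2\\0&0\end{bmatrix}x_k+\begin{bmatrix}2\\0\end{bmatrix}u_k.$$

Both have $P=\operatorname{diag}(1,\,1.8)$, and their optimal gains are $[0,\ \mp0.8]$. They generate the same data from the origin. From $x_0=(0,1)$, the zero gain costs $5$ on either system, so its cost ratio is $25/9=1+\theta$.

The optimal Q-function of one system has zero Bellman error on these data when the other system is the true one. Its greedy policy then costs $14.6$ from $x_0$, a ratio of $1+4\theta$. Thus the error condition of [4], when checked only on such samples, does not imply near-optimal control.

*Example 2: (Delay Line)* For $m=1$ and an impulse response of length $N\ge1$, the construction (12) gives

$$\xi_1^+=\sqrt{\rho/2}\,(u\pm h),\qquad \xi_{j+1}^+=\sqrt\rho\,\xi_j\quad(1\le j<N),\qquad h^+=\sqrt{2\gamma}\,\xi_N.$$

The data do not reveal the sign. The closed-loop determinant has modulus $\sqrt{\gamma\rho^N}\,|K_h\pm1|$. For $\lambda=99$ and $N\le320$, no gain stabilizes both systems.

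Now consider the whole class with $\lambda=99$, $m=1$, and $n=10^6$. Here $\theta=24.5025$, and $\mathcal E(320)=\infty$. By Theorem 3 with $\varepsilon=0.1$, fewer than $4650$ samples guarantee a loss below $27$. By Theorem 1, no deterministic learner with $999\,999$ samples guarantees a loss below $24.5$. With $1\,000\,001$ samples, the loss is zero.

## V. Conclusions

This paper determined the limit of data-driven linear-quadratic control with fewer samples than states, under the standard cost assumption of undiscounted ADP. For deterministic learners, the worst-case cost ratio cannot fall below the Kantorovich constant. A convex algorithm approaches this constant with a number of samples independent of the state dimension. In the setting of Corollary 1, this sample size has the optimal order, and it has the optimal leading term as $\lambda\to\infty$ with $m$ and $\varepsilon$ fixed.

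The algorithm requires linear dynamics, exact measurements, and experiments started at the origin. We have not determined the minimax loss for $n\le N<n+m$, or for randomized learners when $N$ is proportional to $n$. The sample lower bound in Corollary 1 is proved only for deterministic learners whose policies are differentiable at the origin.
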